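# EQUAL PER-ANTENNA POWER CONSTRAINTS COST AT MOST A QUARTER OF A NAT OF ERGODIC DOWNLINK CAPACITY UNDER ISOTROPIC FADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much a multi-antenna downlink can lose when a sum-power budget is divided equally among its antennas. The fading is isotropic at the transmitter, the channel is known at all terminals, and the power constraint holds in every fading state. The main result is that every point of the ergodic sum-power capacity region remains achievable after the rates are reduced by less than 1/4 nat (0.361 bit) *in total over all users*. Alternatively, a power increase by the factor $4/\pi$ (1.05 dB) recovers the whole region. Both bounds hold for all numbers of antennas and users and at every SNR, and both constants are best possible. The proof identifies the worst-case noise of the dual uplink with the Lewis weights of a subspace and bounds its sensitivity to a single antenna. Linear beamforming with SINR targets behaves differently. With $N$ antennas its worst-case mean power penalty is exactly $1+\frac12+\cdots+\frac1N$, but the penalty is bounded when a fixed fraction of the antennas is spare. Finally, we construct a transmitter that meets the capacity bound using one sum-power optimization and a contractive iteration.

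## 1. INTRODUCTION

Most of the theory of the multi-antenna downlink assumes that power can be moved freely between antennas. Under this assumption, dirty-paper coding achieves the capacity region [3], and the region equals that of a dual uplink [4], [5]. A real array has a separate amplifier behind each antenna. Yu and Lan showed that duality survives in this setting, for both beamforming and capacity, if the uplink noise is replaced by a worst-case diagonal noise [1], [2]. Their result makes the per-antenna optimum computable for any given channel. It does not say how far that optimum is from the sum-power optimum.

This paper answers that question for isotropic fading and equal antenna budgets. One might expect the loss to grow with the number of constraints, or with the number of users. We prove that the total ergodic loss is at most

$$c_m=m\log\frac{m\,\Gamma(m)^2}{\Gamma(m+\frac12)^2}<\frac14 \tag{1}$$

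nats, where $m$ is the total number of receive antennas. The constant is sharp for every $m$. It starts at $c_1=\log(4/\pi)\approx0.2416$ and increases to $1/4$. Thus any ergodic sum-power capacity result for this model also holds under per-antenna constraints, up to 0.361 bit. We also bound the loss in a single fading state, and we determine the worst-case mean penalty in the SINR problem of [1].

Earlier work has concentrated on computing the optimum. Closed forms are known for a single receive antenna [6] and for full-rank optimal covariances [7], and iterative methods cover the broadcast channel [2], [8]. For a single receive antenna in Rayleigh fading, the problem reduces to equal-gain transmission, whose loss in average SNR is known to be at most 1.05 dB [9]. For several receive antennas, Vu observed in simulations that the ergodic loss is small [10]. A white input gives a general single-user bound, but its loss can grow linearly with the size of the array [11]. We know of no earlier bound on the total loss that is independent of the numbers of antennas and users.

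Our approach works with the uncertain noise itself. A determinant expansion, familiar from determinantal point processes [12], reduces the problem to one about random subspaces. For a subspace, the worst-case noise is proportional to the $\ell_1$ Lewis weights [13], [14]. The main new step is a differential inequality for these weights, which yields the sharp constant in every finite dimension.

## 2. CAPACITY WITH PER-ANTENNA POWER CONSTRAINTS

Consider a downlink with $N$ transmit antennas and $K$ users:

$$\mathbf y_k=H_k\mathbf x+\mathbf z_k,\qquad k=1,\dots,K. \tag{2}$$

User $k$ has $m_k$ antennas, $m=\sum_km_k$, and $\mathbf z_k\sim\mathcal{CN}(0,I)$. The $m\times N$ matrix $H$ stacks the $H_k$ and is known at all terminals. Let $\mathcal C_{\rm sum}(H,P)$ be the capacity region under $\mathbb E|\mathbf x|^2\le P$. Let $\mathcal C_{\rm pa}(H,P)$ be the capacity region under

$$\mathbb E|x_i|^2\le P/N,\qquad i=1,\dots,N. \tag{3}$$

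Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $^*$ is the conjugate transpose.

The fading is *isotropic* if $HU$ has the same law as $H$ for every unitary $U$. This includes Rayleigh fading without transmit correlation, with arbitrary user path losses, shadowing and receive correlation. We assume $\mathbb E\log(1+\|H\|^2)<\infty$. The ergodic regions $\overline{\mathcal C}_{\rm sum}(P)$ and $\overline{\mathcal C}_{\rm pa}(P)$ consist of the averages $\mathbb E R(H)$, where $R(H)$ lies in the corresponding region for every $H$.

**Theorem 1** *Let the fading be isotropic. For all $N$, $K$, $m_1,\dots,m_K$ and $P>0$:*

*(a) For every $R\in\overline{\mathcal C}_{\rm sum}(P)$ there is an $R'\in\overline{\mathcal C}_{\rm pa}(P)$ with $R'\le R$ and $\sum_k(R_k-R_k')\le c_m$.*

*(b) $\overline{\mathcal C}_{\rm sum}(P)\subseteq\overline{\mathcal C}_{\rm pa}(4P/\pi)$.*

*Both constants are best possible. For $m$ single-antenna users with i.i.d. $\mathcal{CN}(0,1)$ fading and any fixed $P$, the difference of the two ergodic sum capacities tends to $c_m$ as $N\to\infty$. For $m=1$, part (b) fails for large $N$ with any smaller factor.*

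We use duality in the following form. Take weights $\mu\ge0$, and number the users so that $\mu_1\ge\cdots\ge\mu_K$. Put $\delta_k=\mu_k-\mu_{k+1}$, with $\mu_{K+1}=0$. For uplink covariances $\Lambda_k\succeq0$ with $\sum_k\operatorname{tr}\Lambda_k\le P$, define

$$T_k=\sum_{j\le k}H_j^*\Lambda_jH_j,\qquad F(\Lambda,Q)=\sum_k\delta_k\log\det(I+Q^{-1}T_k).$$

Let $\mathcal Q$ be the set of positive diagonal matrices with trace $N$. By [2]–[4], the maxima of $\sum_k\mu_kR_k$ over the two regions are

$$C_{\rm sum}(\mu;H,P)=\max_\Lambda F(\Lambda,I),\qquad C_{\rm pa}(\mu;H,P)=\inf_{Q\in\mathcal Q}\max_\Lambda F(\Lambda,Q). \tag{4}$$

Moreover, a vector $R\ge0$ lies in $\mathcal C_{\rm sum}(H,P)$ if and only if some $\Lambda$ satisfies

$$\sum_{k\in S}R_k\le\log\det\Big(I+\sum_{k\in S}H_k^*\Lambda_kH_k\Big)\quad\text{for all sets } S \text{ of users}. \tag{5}$$

We also need some properties of $c_m$. Write $c_d=2d\,a(d)$ and $c_0=0$, where

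$$a(x)=\log\frac{\sqrt x\,\Gamma(x)}{\Gamma(x+\frac12)}=\int_0^\infty e^{-xt}\,\frac{\tanh(t/4)}{2t}\,dt.$$

Both expressions vanish at infinity. They have the same derivative, because the digamma function $\psi$ satisfies $\psi(x+\frac12)-\psi(x)=\int_0^\infty e^{-xt}(1+e^{-t/2})^{-1}dt$. Now $\tanh(z)/z$ is decreasing and lies between $1-z^2/3$ and $1$. Hence $a(x)$ decreases, $xa(x)$ increases, and

$$\frac1{8x}\Big(1-\frac1{24x^2}\Big)\le a(x)<\frac1{8x}. \tag{6}$$

In particular, $c_d$ increases to $1/4$, and $c_d\le d\,c_1=d\log(4/\pi)$.

### 2.1. Reduction to subspaces

Let $\mathcal V\subseteq\mathbb C^N$ be a subspace, and let the columns of $V$ be an orthonormal basis of it. Define its loss as

$$\ell(\mathcal V)=\sup_{Q\in\mathcal Q}\big\{-\log\det(V^*Q^{-1}V)\big\}\ge0.$$

The loss is zero for $\mathcal V=\{0\}$ and for $\mathcal V=\mathbb C^N$.

**Lemma 1** *Let $T\succeq0$ have positive eigenvalues $t_1,\dots,t_n$. For $J\subseteq\{1,\dots,n\}$, let $\mathcal V_J$ be the span of the corresponding orthonormal eigenvectors, and let $\pi_J=\prod_{j\in J}t_j/\prod_{j}(1+t_j)$. Then $\sum_J\pi_J=1$, and for all $b>0$ and $Q\in\mathcal Q$,*

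$$\log\det(I+bQ^{-1}T)\ge\log\det(I+T)+\sum_J\pi_J\big(|J|\log b-\ell(\mathcal V_J)\big).$$

*Proof:* Expansion in principal minors, in the eigenbasis of $T$, gives

$$\frac{\det(I+bQ^{-1}T)}{\det(I+T)}=\sum_J\pi_J\,b^{|J|}\det(V_J^*Q^{-1}V_J).$$

Apply Jensen's inequality. $\square$

### 2.2. The worst-case noise of a subspace

Let $\dim\mathcal V=d$ with $0<d<N$, and put $\beta=d/N$. Call $\mathcal V$ *generic* if all $d\times d$ minors of $V$ are nonzero. Write $v_i$ for row $i$ of $V$, and set $\Pi=VV^*$ and $\tau_i(\mathcal V)=\Pi_{ii}=|v_i|^2$. Note that $\sum_i\tau_i=d$.

For $s\in\mathbb R^N$, let $\mathcal V_s=\operatorname{diag}(e^{s_i/2})\mathcal V$. Then $\tau(\mathcal V_s)$ is the gradient of $\log\det(V^*\operatorname{diag}(e^{s_i})V)$. A second differentiation gives

$$\frac{\partial\log\tau(\mathcal V_s)}{\partial s}\Big|_{s=0}=I-A(\mathcal V),\qquad A(\mathcal V)_{ij}=\frac{|\Pi_{ij}|^2}{\tau_i}. \tag{7}$$

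The matrix $A(\mathcal V)$ is stochastic. It is diagonally similar to the matrix with entries $|\Pi_{ij}|^2/\sqrt{\tau_i\tau_j}$, which is positive semidefinite by the Schur product theorem. So its eigenvalues lie in $[0,1]$. The symmetric matrix has the unit eigenvector $(\sqrt{\tau_i/d})_i$ with eigenvalue one. Therefore

$$A_{11}=\tau_1,\qquad (A^n)_{11}\ge\tau_1/d\quad(n\ge2). \tag{8}$$

**Lemma 2** *For generic $\mathcal V$ there is a unique positive matrix $\Omega=\operatorname{diag}(\omega_i)$ with $\omega=\tau(\Omega^{-1/2}\mathcal V)$. It depends smoothly on $\mathcal V$. With $M=(V^*\Omega^{-1}V)^{-1}$,*

$$\ell(\mathcal V)=\log\det(M/\beta)\le2d\log\Big(\frac1{d\sqrt\beta}\sum_i\omega_i\sqrt{\tau_i}\Big), \tag{9}$$

*where $\tau_i=\tau_i(\mathcal V)$. Furthermore,*

$$\frac{\partial\log\omega_1(\mathcal V_s)}{\partial s_1}\Big|_{s=0}\le\frac12-\frac{d+1}{4d}\,\omega_1. \tag{10}$$

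The $\omega_i$ are the $\ell_1$ Lewis weights. Their existence and uniqueness are classical [13], [14].

*Proof:* Consider

$$\log\det\big(V^*\operatorname{diag}(e^{-t_i})V\big)+\sum_ie^{t_i},\qquad t\in\mathbb R^N.$$

By the Cauchy–Binet formula, the first term is the logarithm of a positive combination of all the exponentials $\exp(-\sum_{i\in J}t_i)$ with $|J|=d$. So the function has a positive definite Hessian and tends to infinity with $|t|$. Its unique stationary point is its minimizer, and it depends smoothly on $\mathcal V$. With $\omega_i=e^{t_i}$, stationarity reads $\omega=\tau(\Omega^{-1/2}\mathcal V)$. Equivalently, $\omega_i^2=v_iMv_i^*$.

Since $\sum_i\omega_i=d$, the matrix $Q=\Omega/\beta$ attains the supremum in the definition of $\ell$. This is the equality in (9). By the Cauchy–Schwarz inequality,

$$\operatorname{tr}M^{1/2}=\sum_iv_iM^{1/2}v_i^*\le\sum_i\sqrt{\tau_i}\,\omega_i.$$

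The arithmetic-geometric mean inequality for the eigenvalues of $M^{1/2}$ completes (9).

Finally, differentiate the identity $\log\omega=\log\tau(\mathcal V_{s-\log\omega})$, where $\omega=\omega(\mathcal V_s)$. With $A=A(\Omega^{-1/2}\mathcal V)$, equation (7) gives

$$\frac{\partial\log\omega}{\partial s}=I-(2I-A)^{-1}=I-\sum_{n\ge0}2^{-n-1}A^n.$$

By (8), applied to $\Omega^{-1/2}\mathcal V$, the $(1,1)$ entry is at most $1-\frac12-\frac{\omega_1}4-\frac{\omega_1}{4d}$. $\square$

The next lemma is the central estimate.

**Lemma 3** *If $\mathcal V$ is a uniformly random $d$-dimensional subspace of $\mathbb C^N$, then $\mathbb E\,\ell(\mathcal V)\le c_d$.*

*Proof:* We may assume $0<d<N$. Then $\mathcal V$ is almost surely generic. Write $\tau=\tau_1$ and $\omega=\omega_1$. The law of $\tau$ is $\mathrm{Beta}(d,N-d)$, and $\mathbb E\tau=\mathbb E\omega=\beta$ by symmetry. By (9), symmetry and Jensen's inequality, it suffices to prove

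$$\beta^{-3/2}\,\mathbb E[\omega\sqrt\tau]\le e^{a(d)}. \tag{11}$$

We first isolate antenna 1. There is a unique decomposition

$$\mathcal V=\operatorname{span}\big(\sqrt\tau\,e_1+\sqrt{1-\tau}\,u\big)\oplus\mathcal F,\qquad\mathcal F=\mathcal V\cap e_1^\perp,$$

where $u$ is a unit vector orthogonal to $e_1$ and to $\mathcal F$. The unitary group of $e_1^\perp$ preserves both $\tau$ and the law of $\mathcal V$, and it acts transitively on the pairs $(u,\mathcal F)$. Hence $(u,\mathcal F)$ is independent of $\tau$.

Fix $(u,\mathcal F)$, and regard $y=\omega/\sqrt\tau$ as a function of $\tau\in(0,1)$. Scaling the first coordinate leaves $(u,\mathcal F)$ unchanged and moves $\tau$ at the rate $\partial\tau/\partial s_1=\tau(1-\tau)$. So (10) gives

$$\tau(1-\tau)\,y'(\tau)\le\frac\tau2\,y-\frac{d+1}{4d}\sqrt\tau\,y^2\le\frac{d}{4(d+1)}\,\tau^{3/2}.$$

The last step maximizes the quadratic in $y$. Now use $2\sqrt\tau\le\sqrt\beta+\tau/\sqrt\beta$. It follows that $y-G$ is nonincreasing, where

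$$G=\frac{d}{8(d+1)}\Big(\sqrt\beta\,G_1+\frac{G_2}{\sqrt\beta}\Big),\qquad G_1=-\log(1-\tau),\qquad G_2=G_1-\tau.$$

Put $\kappa=\beta/\mathbb E\sqrt\tau$ and $h(\tau)=\tau-\kappa\sqrt\tau$. The function $h$ has mean zero and has the sign of $\tau-\kappa^2$. Thus

$$h(\tau)\big[(y-G)(\tau)-(y-G)(\kappa^2)\big]\le0.$$

Averaging over $\tau$ and then over $(u,\mathcal F)$ gives $\mathbb E[hy]\le\mathbb E[hG]$. Since $hy=\omega\sqrt\tau-\kappa\omega$, we obtain

$$\mathbb E[\omega\sqrt\tau]\le\kappa\beta+\mathbb E[hG]. \tag{12}$$

The right-hand side involves only beta integrals. First,

$$\kappa=\sqrt\beta\,e^{a(d)-a(N)}.$$

Next, $\mathbb E[hG_j]/\beta$ is the mean of $G_j$ under $\mathrm{Beta}(d+1,N-d)$ minus its mean under $\mathrm{Beta}(d+\frac12,N-d)$. Since $\psi$ is concave,

$$\frac{\mathbb E[hG_1]}\beta=\psi(N+1)-\psi(N+\tfrac12)\le\frac1{2N},$$

$$\frac{\mathbb E[hG_2]}\beta\le\frac1{2N}-\frac{N-d}{(N+1)(2N+1)}=\frac{(2d+3)N+1}{2N(N+1)(2N+1)}\le\frac{2d+3}{4N^2}.$$

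Combining these bounds and using (6),

$$\beta^{-3/2}\,\mathbb E[hG]\le\frac1{8N}\Big(1-\frac1{4(d+1)}\Big)\le a(N).$$

Since $a(d)\ge a(N)$, inequality (12) now yields

$$\beta^{-3/2}\,\mathbb E[\omega\sqrt\tau]\le e^{a(d)-a(N)}+a(N)\le e^{a(d)-a(N)}\big(1+a(N)\big)\le e^{a(d)}.$$

This is (11). $\square$

### 2.3. Proof of Theorem 1

Fix any channel $H$ and weights $\mu$, and let $\Lambda$ attain $C_{\rm sum}(\mu;H,P)$. Let $U$ be a Haar-distributed unitary matrix. Replacing $H$ by $HU$ leaves $C_{\rm sum}$ unchanged and replaces $T_k$ by $U^*T_kU$. Each subspace in Lemma 1 is then uniformly distributed and has dimension at most $m$.

By (4), $C_{\rm pa}(\mu;HU,bP)\ge\inf_QF(b\Lambda,Q)$, where $F$ is formed with $HU$. Apply Lemmas 1 and 3 to each term of $F$. For $b=1$, use $c_{|J|}\le c_m$ and $\sum_k\delta_k=\max_k\mu_k$. For $b=4/\pi$, use $c_{|J|}\le|J|\log b$. This gives

$$\mathbb E_U\,C_{\rm pa}(\mu;HU,P)\ge C_{\rm sum}(\mu;H,P)-c_m\max_k\mu_k, \tag{13}$$

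$$\mathbb E_U\,C_{\rm pa}(\mu;HU,4P/\pi)\ge C_{\rm sum}(\mu;H,P). \tag{14}$$

Now average over an isotropic $H$. The result compares the support functions of the ergodic regions for all $\mu\ge0$. The regions are compact, convex and closed under reducing rates. Also, $c_m\max_k\mu_k$ is the support function of $\{\Delta\ge0:\sum_k\Delta_k\le c_m\}$. Parts (a) and (b) follow.

For sharpness, let the columns of $H$ be the first $N$ terms of an i.i.d. $\mathcal{CN}(0,I_m)$ sequence $g_1,g_2,\dots$. Choose $Q\in\mathcal Q$ with $q_i\propto|g_i|$. Almost surely,

$$\frac{HH^*}N\to I,\qquad\frac{HQ^{-1}H^*}N\to\frac{(\mathbb E|g_1|)^2}m\,I=e^{-2a(m)}I.$$

By (4), the sum capacities satisfy

$$C_{\rm sum}=m\log\frac{NP}m+o(1),\qquad C_{\rm pa}\le m\log\frac{NP}m-c_m+o(1).$$

Their difference is nonnegative. By Fatou's lemma and (a), its mean tends to $c_m$.

Finally, let $m=1$ and $1\le b<4/\pi$. The difference $C_{\rm pa}(bP)-C_{\rm sum}(P)$ is at most $\log b$, and its upper limit is almost surely at most $\log b-c_1<0$. By Fatou's lemma again, its mean is negative for large $N$. $\square$

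Some assumption on the fading is necessary. A single user who hears only one antenna loses $\log N$ nats at high SNR. However, (13) holds for *every* $H$, and averaging it over an arbitrary fading law gives the following.

**Corollary 1** *For every fading law with $\mathbb E\log(1+\|H\|^2)<\infty$, and for each $P$, there is a fixed unitary matrix $U_0$ such that the ergodic sum capacity of $HU_0$ under (3) is within $c_m$ of the ergodic sum capacity of $H$ under the sum-power constraint.*

Here $U_0$ represents an ideal lossless network between the amplifiers and the antennas, as in a multiport amplifier [15]. It does not depend on the fading state.

### 2.4. A single fading state

The loss is also small without averaging, except with a probability that is exponentially small in $N$.

**Theorem 2** *Let the fading be isotropic, and let $t>0$.*

*(a) The two sum capacities differ by more than $\log2+t$ with probability at most $e^{-Nt}$.*

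*(b) Fix a rate vector $R$. With probability at most $e^{-Nt}$, $R$ lies in $\mathcal C_{\rm sum}(H,P)$ but has $\ell_1$ distance more than $(1+K/N)\log2+t$ from $\mathcal C_{\rm pa}(H,P)$.*

*Proof:* We first show that a uniformly random subspace of any dimension $d$ satisfies

$$\mathbb E\,e^{N\ell(\mathcal V)}\le2^N. \tag{15}$$

Assume $0<d<N$. By Lemma 2, the map $\Phi(\mathcal U)=\operatorname{diag}(\tau(\mathcal U))^{1/2}\,\mathcal U$ is a diffeomorphism of the set of generic subspaces. Its inverse is $\mathcal V\mapsto\Omega^{-1/2}\mathcal V$.

Fix $\mathcal U$ and let $\mathcal V=\Phi(\mathcal U)$, with $\Omega$ and $M$ as in Lemma 2. Factor $\Phi$ as the map

$$\mathcal U'\mapsto\mathcal U'_{\,\log\tau(\mathcal U')-\log\omega}$$

followed by the fixed linear map $\Omega^{1/2}$. The first map fixes $\mathcal U$. By (7) and the identity $\det(I+XY)=\det(I+YX)$, its Jacobian there is $\det(2I-A(\mathcal U))\le2^N$.

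The second map multiplies volume on $\mathcal U$ by $\det M$, and volume on $\mathbb C^N/\mathcal U$ by $\det\Omega/\det M$. On the tangent space $\operatorname{Hom}(\mathcal U,\mathbb C^N/\mathcal U)$, its Jacobian is therefore

$$\frac{(\det\Omega)^d}{(\det M)^N}\le\frac{\beta^{Nd}}{(\beta^de^{\ell(\mathcal V)})^N}=e^{-N\ell(\mathcal V)}.$$

The change of variables $\mathcal V=\Phi(\mathcal U)$ now gives (15).

Write the channel as $HU$ and condition on $H$. For a fixed $T\succeq0$, let $X(T)=\sum_J\pi_J\ell(U^*\mathcal V_J)$, in the notation of Lemma 1. By convexity and (15), $\mathbb E\,e^{NX(T)}\le2^N$. The loss in sum capacity is at most $X(T_K)$, so Markov's inequality proves (a).

For (b), suppose $R\in\mathcal C_{\rm sum}(H,P)$, and choose $\Lambda$ as in (5). Let

$$X=\max_SX\Big(\sum_{k\in S}H_k^*\Lambda_kH_k\Big).$$

By (4) and Lemma 1, $C_{\rm pa}(\mu;HU,P)\ge\sum_k\mu_kR_k-X\max_k\mu_k$ for all $\mu\ge0$. So the distance in (b) is at most $X$. Since $\mathbb E\,e^{NX}\le2^{K+N}$, Markov's inequality completes the proof. $\square$

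## 3. LINEAR BEAMFORMING WITH PER-ANTENNA POWER CONSTRAINTS

We now turn to the problem of [1]. Each user has one antenna and an SINR target $\gamma_k>0$. The beamformers are the columns $\mathbf w_k$ of an $N\times K$ matrix $W$ with rows $W_i$. Over all $W$ that meet the targets, let

$$\alpha_{\rm pa}=\min_W\max_i|W_i|^2,\qquad\alpha_{\rm sum}=\min_W\frac1N\|W\|_F^2.$$

The power penalty is $\alpha_{\rm pa}/\alpha_{\rm sum}\ge1$. For the sum-power optimum $W$, define the effective number of beams as $r=\|W\|_F^2/\|W\|_{\rm op}^2$. It lies between $1$ and $K$, and it equals $K$ for orthogonal beams of equal power.

**Theorem 3** *Let the fading be isotropic, and let the targets be almost surely feasible.*

*(a) $\mathbb E[\alpha_{\rm pa}/\alpha_{\rm sum}]\le1+\frac12+\cdots+\frac1N$. For every $N$, this value is the supremum over isotropic laws and targets, already with $K=N$.*

*(b) If $K\le\theta N$ with $\theta<1$, then $\mathbb E[\alpha_{\rm pa}/\alpha_{\rm sum}]\le1+C_\theta\,\mathbb E[1/r]$, where $C_\theta$ depends only on $\theta$.*

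*Proof:* Write the channel as $HU$ and condition on $H$. The sum-power optimum becomes $U^*W$. Its antenna powers, divided by their sum, form a convex combination of vectors $(|u_i|^2)_i$ with $u$ uniform on the unit sphere. Such a vector is uniform on the simplex, so $N\,\mathbb E\max_i|u_i|^2=\sum_{j\le N}1/j$. This proves the bound in (a).

For sharpness, take the channel $\operatorname{diag}(\eta,1,\dots,1)U$ and a common target $\gamma$. Let $u_k^*$ be row $k$ of $U$. Scale all beamformers by $\eta/\sqrt\gamma$, so that $N\alpha_{\rm sum}=1+(N-1)\eta^2$. Every feasible $W$ satisfies

$$|u_1^*\mathbf w_1|\ge1,\qquad|u_k^*\mathbf w_1|^2\le|\mathbf w_k|^2/\gamma\quad(k\ge2).$$

The per-antenna optimum stays bounded as $\gamma\to\infty$. So every limit point of its first column is $u_1$ times a scalar of modulus at least one. Hence $\liminf\alpha_{\rm pa}\ge\max_i|u_{1i}|^2$. Apply Fatou's lemma, and then let $\eta\to0$.

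Part (b) is proved in the appendix. $\square$

The beamforming and capacity dualities have the same form, but the penalties differ. At full load, linear beamforming can need a power increase of order $\log N$. For the ergodic capacity region, $4/\pi$ suffices at every load.

## 4. TRANSMITTER DESIGN VIA DUALITY

The algorithm of [1] solves a new uplink problem after each update of the noise. The proof of Theorem 1 never changes the uplink covariances. This suggests the following design, for weights $\mu_1\ge\cdots\ge\mu_K>0$. Step 2 adapts the Lewis-weight iteration of Cohen and Peng [14].

1. Find a sum-power optimum $\Lambda$, as a function of $HH^*$. Let $G_k$ stack the matrices $\Lambda_j^{1/2}H_j$ for $j\le k$. Write $g_{k,i}$ for column $i$ of $G_k$, and set $G=G_K$.

2. Start from $Q=I$ and iterate
$$q_i\leftarrow\sqrt{\Psi_i(q)},\qquad\Psi_i(q)=\sum_k\delta_k\,g_{k,i}^*\Big(\frac N{\operatorname{tr}Q}I+G_kQ^{-1}G_k^*\Big)^{-1}g_{k,i}.$$
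Rescale the limit to have trace $N$.

3. Factor $I+GQ^{-1}G^*=LL^*$ with $L$ lower triangular. Set
$$D=\operatorname{diag}(\mu_kI_{m_k}),\qquad B=Q^{-1}G^*L^{-*}D^{1/2},\qquad\nu=\|B\|_F^2/P.$$
Transmit $\mathbf x=\nu^{-1/2}B\xi$ with $\xi\sim\mathcal{CN}(0,I_m)$, using dirty-paper coding in the order $1,\dots,K$.

**Proposition 1** *Suppose $G$ has no zero column. Then Step 2 converges, and each iteration at least halves the largest error in $\log q_i$. At the limit, every antenna has power exactly $P/N$, and $\sum_k\mu_kR_k\ge F(\Lambda,Q)$.*

*Proof:* The map $\Psi$ is positive, order-preserving and homogeneous of degree one. So $\sqrt\Psi$ contracts the distance $\max_i|\log(q_i/q_i')|$ by the factor $1/2$. After rescaling its fixed point, $\Psi_i(q)/q_i^2$ does not depend on $i$.

Since $L$ is lower triangular,

$$L^{-*}DL^{-1}=\sum_k\delta_k\operatorname{diag}\big((I+G_kQ^{-1}G_k^*)^{-1},0\big).$$

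Hence $(BB^*)_{ii}=\Psi_i(q)/q_i^2$, and all antennas have power $P/N$. It also follows that

$$\nu P=\operatorname{tr}(QBB^*)=\operatorname{tr}D-\|L^{-*}D^{1/2}\|_F^2. \tag{16}$$

Next, $GB=(L-L^{-*})D^{1/2}$. Dirty-paper coding removes the effect of $\xi_1,\dots,\xi_{k-1}$ on user $k$. What remains of $\sqrt\nu\,\Lambda_k^{1/2}\mathbf y_k$ is

$$\sqrt{\mu_k}\,L_{kk}\xi_k+n_k,\qquad n_k=\sqrt\nu\,\Lambda_k^{1/2}\mathbf z_k-(L^{-*}D^{1/2}\xi)_k.$$

Let $\Sigma_k$ be the covariance of $n_k$. The Gaussian bound on the entropy of the estimation error gives

$$R_k\ge\log\det(L_{kk}L_{kk}^*)-\log\det\frac{\Sigma_k}{\mu_k}\ge\log\det(L_{kk}L_{kk}^*)+m_k-\frac{\operatorname{tr}\Sigma_k}{\mu_k}.$$

Multiply by $\mu_k$ and sum. The determinant terms add up to $F(\Lambda,Q)$. The remaining terms have a nonnegative sum by (16). $\square$

Under isotropic fading, the hypothesis holds almost surely on $H\ne0$. The proof of Theorem 1 bounds $F(\Lambda,Q)$ from below for all $Q$ at once. So this transmitter achieves the bound (13), although it need not be optimal for a particular channel.

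## 5. CONCLUSION

Under isotropic fading with a known channel, equal per-antenna power constraints cost less than a quarter of a nat of total ergodic rate, or at most 1.05 dB of power. Both constants are sharp. They come from a bound on how strongly the uncertain uplink noise can respond to one antenna. Linear beamforming has a bounded mean penalty when a fixed fraction of the antennas is spare, and a logarithmic worst-case penalty at full load. Unequal budgets, and transmit correlation without a mixing network, are not covered by these results.

## 6. APPENDIX

We prove Theorem 3(b). The idea is to equalize the antenna powers with a signal in the null space of the channel, as in Kashin representations [16], [17]. One explicit correction reduces the typical imbalance from order $r^{-1/2}$ to order $r^{-1}$. Kashin's theorem then converts the typical imbalance into a bound for every antenna.

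Condition on $H$ as before. Let $W$ be the rotated sum-power optimum, scaled so that $\|W\|_F^2=N$. Then $\|W\|_{\rm op}^2=N/r$. The columns of $W$ lie in the range $\mathcal V$ of $(HU)^*$, which is a uniformly random subspace of dimension $d$ with $r\le d\le\theta N$. Let $\Pi$ be the projection onto $\mathcal V$, and put $\beta=d/N$. We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, and $\lesssim$ for an inequality up to a constant depending only on $\theta$ and $s$.

Every $X$ with $\Pi X=W$ gives the same SINRs as $W$. So the penalty is at most $\rho^2$, where, by norm duality,

$$\rho=\min_{\Pi X=W}\max_i|X_i|=\max_{Y=\Pi Y\ne0}\frac{\operatorname{Re}\operatorname{tr}(Y^*W)}{\sum_i|Y_i|}.$$

**Reduction to one antenna.** Let $n(y)=N^{-1/2}\sum_i|y_i|$, and let $\zeta=\max_{0\ne y\in\mathcal V}|y|/n(y)$, so that $1\le\zeta\le\sqrt N$. Apply this definition to $Yg$ with $g$ standard Gaussian. Minkowski's inequality gives $\sqrt N\|Y\|_F\le\zeta\sum_i|Y_i|$.

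It follows that $\rho\le\zeta$. Since $\operatorname{tr}(Y^*W)=\operatorname{tr}(Y^*X)$ whenever $\Pi X=W$, it also follows that

$$\rho\le1+\zeta\epsilon,\qquad\epsilon^2=\frac1N\sum_i(|X_i|-1)_+^2.$$

Therefore $\rho^2\le1+2\zeta^2\epsilon$.

We bound $\zeta$ by Szarek's volume argument [18]. The mean of $n(y)^{-2N}$ over the unit sphere of $\mathbb C^N$ is a ratio of volumes, equal to $(2N)^NN!/(2N)!\le2^N$. On the unit sphere of $\mathcal V$, we have $n(y)\le2/\zeta$ on a cap of radius $1/\zeta$. This cap has measure at least $(3\zeta)^{-2d}$. Averaging over $\mathcal V$ gives $\mathbb E\,\zeta^{2(N-d)}\le72^N$.

Thus $\mathbb E\zeta^4\lesssim1$ when $N-d\ge2$. When $N-d=1$, the same holds because $\zeta^2\le N\le1/(1-\theta)$. By the Cauchy–Schwarz inequality, it remains to find an $X$ with $\|\epsilon\|_2\lesssim1/r$.

**The correction.** Put $p_i=|W_i|^2$, $g_i=(p_i-1)/2$ and $Z=\operatorname{diag}(g_i)W$. Choose

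$$X=W-\frac{(I-\Pi)Z}{1-\beta}.$$

Let $\tau=\Pi_{11}$. For $j\ge2$, let $\phi_j=\Pi_{j1}$ and $\chi_j=W_jW_1^*$, and put $f=\sum_{j\ge2}\bar\phi_jg_j\chi_j$. Expanding the square gives

$$|X_1|^2-1=2g_1\Big(1-\frac{(1-\tau)p_1}{1-\beta}\Big)+\frac{2\operatorname{Re}f}{1-\beta}+|X_1-W_1|^2. \tag{17}$$

The rows of $X$ are exchangeable, and $(|X_1|-1)_+\le\big||X_1|^2-1\big|$. So it suffices to show that each term of (17) has $L^2$ norm $\lesssim1/r$.

We use two standard facts. For $u$ uniform on the unit sphere of $\mathbb C^n$ and $S$ Hermitian, $\|n\,u^*Su-\operatorname{tr}S\|_s\lesssim\|S\|_F$. For Haar measure on the $n\times n$ unitary group, with the Frobenius metric, the Poincaré inequality $\operatorname{Var}h\lesssim n^{-1}\mathbb E|\nabla h|^2$ holds [19, Ch. 5].

The first fact gives

$$\|g_j\|_s\lesssim r^{-1/2},\quad\|\tau-\beta\|_s\lesssim r^{-1/2},\quad\|\phi_j\|_s\lesssim N^{-1/2},\quad\|\chi_j\|_s\lesssim r^{-1/2}. \tag{18}$$

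For the last two bounds, rotate coordinates $2,\dots,N$, and use $|\phi|\le1$ and $|\chi|^2\le Np_1/r$. The first term of (17) is now bounded by Hölder's inequality.

**The third term.** Let $y$ be the first row of $\Pi Z$. By exchangeability, $\mathbb E|y|^2\le\mathbb E\|Z\|_F^2/N\lesssim1/r$. Under a rotation of unit speed,

$$\|\dot\Pi\|_F\le2,\qquad\|\dot W\|_F^2\le N/r,\qquad|\dot Z_j|\le(p_j+|g_j|)|\dot W_j|.$$

Consequently,

$$|\dot y|^2\lesssim\|Z\|_F^2+\frac Nr\sum_j|\Pi_{1j}|^2(p_j+|g_j|)^2.$$

By (18), the right-hand side has $L^2$ norm $\lesssim N/r$. The Poincaré inequality for $|y|^2$ gives

$$\mathbb E|y|^4\lesssim r^{-2}+r^{-1}\big(\mathbb E|y|^4\big)^{1/2}.$$

Hence $\mathbb E|y|^4\lesssim r^{-2}$. Since $X_1-W_1=(y-Z_1)/(1-\beta)$, the third term has $L^2$ norm $\lesssim1/r$.

**The second term.** Rotate only coordinates $2,\dots,N$. For this subgroup,

$$|\nabla f|^2\lesssim\sum_{j\ge2}g_j^2|\chi_j|^2+\frac Nr\sum_{j\ge2}|\phi_j|^2\big(p_1g_j^2+p_j|\chi_j|^2\big).$$

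By (18), the right-hand side has mean $\lesssim N/r^2$. So $\|f-f_0\|_2\lesssim1/r$, where $f_0$ is the average of $f$ over the subgroup.

To compute $f_0$, let $W'$ consist of rows $2,\dots,N$ of $W$. Apply the identity

$$\mathbb E[u^*Su\cdot u^*S'u]=\frac{\operatorname{tr}S\operatorname{tr}S'+\operatorname{tr}SS'}{n(n+1)}$$

with $n=N-1$, $S=\chi\phi^*$ and $S'=W'W'^*$. Since $\operatorname{tr}S'=N-p_1$, this gives

$$f_0=\frac{\phi^*W'W'^*\chi-p_1\phi^*\chi}{2N}.$$

Now $\chi=W'W_1^*$, and $\Pi W=W$ implies $\phi^*W'=(1-\tau)W_1$. Therefore

$$|f_0|\le\frac{p_1}{2r}+\frac{p_1^2}{2N}.$$

Thus $\|f\|_2\lesssim1/r$, and $\mathbb E\rho^2\le1+C_\theta/r$. Averaging over $H$ completes the proof. $\square$
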